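# Radii of stability of the duality gap under entrywise perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give each coefficient of a linear optimization problem its own tolerance, possibly zero, and ask how far the data can move before the duality gap jumps. For any number of constraints, finite or not, the distance to dual inconsistency lies between $\beta/2$ and $k\beta$. Here $k$ is the number of uncertain columns and $\beta$ is the consistency threshold of an explicit linear system with one parameter. For finitely many constraints we deduce an exact characterization of the stability of the zero gap. If the data are also rational, this stability is decidable in polynomial time, and its radius can be approximated within a factor $(2+\varepsilon)k$, while the factor $k^{1-\varepsilon}$ is NP-hard to achieve. The infinite gap behaves differently. Deciding whether arbitrarily small perturbations make the primal and the dual simultaneously consistent is complete for the existential theory of the reals, although the same question for either problem alone is polynomial.

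**Keywords** Linear programming · Linear semi-infinite programming · Duality gap function · Structured distance to ill-posedness · Plank theorem

**Mathematics Subject Classifications (2010)** 90C05, 90C31, 90C34, 90C60

## 1 Introduction

A triplet $\theta=(a,b,c)\in(\mathbb R^n)^T\times\mathbb R^T\times\mathbb R^n$ defines the pair of problems

$$P:\ \inf_{x\in\mathbb R^n}\{c'x:\ a_t'x\ge b_t\ \ \forall t\in T\},\qquad 
D:\ \sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions with finite support. We speak of linear programming (LP) when $T$ is finite. Let $\Pi_c$ and $\Pi_i$ be the sets of triplets with $P$ consistent and inconsistent, respectively, and define $\Delta_c$ and $\Delta_i$ in the same way for $D$. The *duality gap* $g$ is the difference of the two optimal values on $\Theta_{cc}=\Pi_c\cap\Delta_c$, and $+\infty$ elsewhere.

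Goberna, Ridolfi and Vera de Serio [10] study when $g$ is identically $0$ near $\theta$ (*0-stability*) or identically $+\infty$ near $\theta$ (*$\infty$-stability*). In their seven scenarios each of the blocks $a,b,c$ is either exact or entirely uncertain, and in LP their conditions can be checked by linear algebra and linear programming. They also observe [10, Section 5.1] that concrete models often fall outside these scenarios, because exact and uncertain entries occur in the same block. This suggests the question answered here.

*If every entry has its own tolerance, can linear programming still tell whether the gap is stable, and how far the nearest jump is?*

To be precise, fix *tolerances* $E_{tj},f_t,h_j\ge0$. For $r\geq 0$ let $B(r)$ be the set of triplets $(\tilde a,\tilde b,\tilde c)$ such that

$$|\tilde a_{tj}-a_{tj}|\le rE_{tj},\qquad |\tilde b_t-b_t|\le rf_t,\qquad |\tilde c_j-c_j|\le rh_j\qquad\forall t,j .$$

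For a set $X$ of triplets put $\rho(X):=\inf\{r\ge0: B(r)\cap X\ne\emptyset\}$. The *radii of 0-stability and of $\infty$-stability* are

$$R_0:=\rho(\{g\neq0\}),\qquad R_\infty:=\rho(\Theta_{cc}),$$

and each kind of stability means that its radius is positive. The scenarios of [10] are the cases in which each of $E,f,h$ is identically $0$ or $1$. Let $J$ be a nonempty set containing every *uncertain column*, that is, every $j$ with $h_j>0$ or with $E_{tj}>0$ for some $t$. We write $k:=|J|\le n$.

Our main result, Theorem 1, determines $\rho(\Delta_i)$ up to a factor $2k$ by means of a linear system. It holds for arbitrary $T$ and needs no boundedness assumption. Table 1 collects what we obtain for LP with rational data.

| Radius | Deciding if it is zero | Approximation in polynomial time |
|---|---|---|
| $\rho(\Pi_i)$, $\rho(\Delta_c)$ | polynomial | any accuracy (classical) |
| $R_0$, $\rho(\Delta_i)$ | polynomial | factor $(2+\varepsilon)k$; $k^{1-\varepsilon}$ is NP-hard |
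| $\rho(\Pi_c)$ | polynomial | factor $(2+\varepsilon)(k+1)$; $k^{1-\varepsilon}$ is NP-hard |
| $R_\infty$ | $\exists\mathbb R$-complete | no factor, unless $\mathrm P=\exists\mathbb R$ |

Table 1

Here $\exists\mathbb R\supset\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals. Since $R_0=\min\{\rho(\Pi_i),\rho(\Delta_i)\}$ in LP, one might expect $R_\infty=\max\{\rho(\Pi_c),\rho(\Delta_c)\}$. This fails by [10, Example 3], and Table 1 shows that the failure is what makes $\infty$-stability hard to decide.

Distances to ill-posedness have been studied from several directions. For perturbations of all the data we refer to [18] and [6], and for the joint correction of a dual pair to [7]. Peña [15] and Lewis [13] characterize structured distances through nonconvex variational formulas. In interval linear programming, the inclusion $B(r)\subset\Delta_c$ for a given $r$ is characterized by $2^n$ linear systems and is coNP-hard to decide [8, Chapter 2]. Sufficient conditions for inclusions of this kind are available, e.g. in [11]. See also [14] for the duality gap, under a different convention, and [17] for the NP-hardness of weak optimality. When one uncertain parameter may be repeated, even testing whether a real structured singular value vanishes is NP-hard [9].

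The closest results concern a nonsingular $n\times n$ matrix $A$, whose componentwise distance to singularity is NP-hard to compute [16]. Rump [20] proved that the reciprocal of the spectral radius of $|A^{-1}|E$ determines this distance up to a factor $(3+2\sqrt2)n$. Zhang [21] recently sharpened that bound using Ball's plank theorem [3], and the use of this theorem here comes from his work. For inequalities there is no inverse matrix, and the solution sets lack the central symmetry that Ball's theorem requires. Our main step is a theorem of the alternative which produces either a certificate of stability or a suitable symmetric body. The certificate is in the spirit of affine decision rules [5], and its alternative is in the spirit of lift-and-project [2]. We know of no earlier polynomial-time estimate of $R_0$ with a guaranteed factor under arbitrary tolerances.

The paper is arranged as follows. Section 2 proves the theorem of the alternative. Section 3 applies it to the primal and dual partitions, and Section 4 to the duality gap. Section 5 contains the algorithms and the hardness results for LP.

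## 2 An auxiliary system and its certificates

Inequalities and absolute values of vectors and matrices are understood componentwise. We denote by $e_1,\dots,e_n$ the unit vectors of $\mathbb R^n$ and by $\mathbf 1$ a vector of ones, and we put $\inf\emptyset=+\infty$. When $T=\{1,\dots,m\}$, $A$ is the matrix with rows $a_t'$. We use the plank theorem in the following form.

**Lemma 1** ([3, Theorem 2′]) *Let $(u_{jl})$ be a real square matrix with unit diagonal. Let $\mu_j\in\mathbb R$, and let $\omega_j\ge0$ satisfy $\sum_j\omega_j\le1$. Then there are reals $\tau_l$ with $\sum_l|\tau_l|\le1$ and $|\sum_lu_{jl}\tau_l-\mu_j|\ge\omega_j$ for all $j$.*

Let $M$ and $N$ be matrices with $n$ columns and with rows indexed by a finite set $I\ni0$. Assume that $N\ge0$ and that its columns outside $J$ vanish. Let $e_0\in\mathbb R^I$ be the unit vector of index $0$. For $r\ge0$ consider the system

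$$Mx+rN|x|\ge e_0. \tag{$S_r$}$$

By homogeneity, $(S_r)$ is consistent if and only if $Mx+rN|x|\ge0$ has a solution for which row $0$ is strict. Let $\sigma(M,N)$ be the infimum of those $r$ for which $(S_r)$ is consistent.

A *certificate of level $r$* is a family of vectors $\lambda,\ w^j\in\mathbb R^I$, $j\in J$, such that

$$\lambda_0=1,\qquad M'\lambda=0,\qquad \sum_{j\in J}|w^j|\le\lambda,\qquad M'w^j=r\,(N'\lambda)_j\,e_j\quad\forall j\in J. \tag{1}$$

For fixed $r$, this becomes a linear system after introducing upper bounds for the $|w^j|$. Scaling the $w^j$ gives certificates of every lower level. Let $\beta(M,N)$ be the supremum of the levels of all certificates, taken as $0$ if there are none.

**Proposition 1** (Approximate alternative)

*(i) If there is a certificate of level $r$ and $(S_s)$ is consistent, then $r\le2s$.*

*(ii) If there is no certificate of level $r$, then $(S_{kr})$ is consistent.*

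*Consequently, $\tfrac12\beta(M,N)\le\sigma(M,N)\le k\,\beta(M,N)$.*

*Proof* (i) Let $x$ solve $(S_s)$, and put $y:=Mx$ and $q:=N|x|$. From $\lambda'y=0$ and $y+sq\ge e_0$ we get $s\lambda'q\ge1$, so $\lambda'q>0$. The negative part of $y$ satisfies $y^-\le sq$. Therefore

$$r\lambda'q=\sum_{j\in J}r(N'\lambda)_j|x_j|=\sum_{j\in J}|(w^j)'y|\le\lambda'|y|=2\lambda'y^-\le2s\lambda'q .$$

(ii) Let $\mathcal K$ be the polyhedral cone of all $(\lambda,w)$ with $\sum_j|w^j|\le\lambda$. Its image under the linear map

$$(\lambda,w)\mapsto\Big(\lambda_0,\ M'\lambda,\ \big(r(N'\lambda)_je_j-M'w^j\big)_{j\in J}\Big)$$

is a polyhedral cone which does not contain $(1,0,0)$. By separation, there exist $z\in\mathbb R^n$ and $d^j\in\mathbb R^n$, $j\in J$, such that

$$-\lambda_0+\lambda'Mz+\sum_{j\in J}\big(r(N'\lambda)_j\,d^j_j-(w^j)'Md^j\big)\ge0\qquad\forall(\lambda,w)\in\mathcal K .$$

Put $p_j:=|d^j_j|$ for $j\in J$ and $p_j:=0$ otherwise. Take for $\lambda$ a unit vector, let $w^l=\pm\lambda$ for one $l\in J$, and let the other $w^j$ be zero. Since $N\geq0$, we obtain

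$$|Md^l|\le Mz+rNp-e_0\qquad\forall l\in J. \tag{2}$$

Thus every point $x=z+\sum_l\tau_ld^l$ with $\sum_l|\tau_l|\le1$ satisfies

$$Mx+rNp\ge e_0. \tag{3}$$

Now apply Lemma 1 on the index set $\{j:p_j>0\}$, with $u_{jl}=d^l_j/d^j_j$, $\mu_j=-z_j/d^j_j$ and $\omega_j=1/k$. If this set is empty, take $x=z$. We obtain one of the above points $x$ with $|x_j|\ge p_j/k$ for all $j$. Then $Np\le kN|x|$, and (3) shows that $x$ solves $(S_{kr})$. $\square$

## 3 Distances to the sets of the primal and dual partitions

### 3.1 The distance to $\Delta_i$

In this subsection $T$ is arbitrary, with $0\notin T$. For a finite $S\subset T$, let $M_S$ have the row $-c'$, of index $0$, and the rows $a_t'$, $t\in S$. Let $N_S$ have the corresponding rows $h'$ and $(E_{t1},\dots,E_{tn})$. The next lemma adapts Rohn's vertex argument [8, Chapter 2].

**Lemma 2** *$\rho(\Delta_i)=\sup\{\sigma(M_S,N_S): S\subset T\text{ finite}\}$. For finite $T$, the supremum is attained at $S=T$.*

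*Proof* We show that $B(r)\subset\Delta_c$ if and only if the system $(S_r)$ built from $(M_S,N_S)$ is inconsistent for some finite $S$. Both assertions follow, since inconsistency persists when $S$ grows or $r$ decreases.

Suppose that $(\tilde a,\tilde b,\tilde c)\in B(r)\cap\Delta_i$. For every finite $S$, Farkas' lemma gives $x$ with $\tilde c'x<0$ and $\tilde a_t'x\ge0$ for $t\in S$. A positive multiple of $x$ solves $(S_r)$.

Conversely, let $B(r)\subset\Delta_c$. For each $s\in\{-1,1\}^n$, choose a dual feasible point for the data

$$a^s_{tj}:=a_{tj}+rs_jE_{tj},\qquad c^s_j:=c_j-rs_jh_j .$$

Let $S$ be the union of the supports of these $2^n$ points. If $x$ solved $(S_r)$, choose $s$ with $s_jx_j=|x_j|$ for all $j$. Then $(a^s_t)'x\ge0$ for $t\in S$ and $(c^s)'x<0$. This is impossible, because $c^s$ is a nonnegative combination of the $a^s_t$, $t\in S$. $\square$

For a dual feasible $\lambda$ put $q_j(\lambda):=h_j+\sum_t\lambda_tE_{tj}$. Let $\beta$ be the supremum of the numbers $r\ge0$ for which there exist a dual feasible $\lambda$ and functions $w^j:T\cup\{0\}\to\mathbb R$, $j\in J$, satisfying

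$$\sum_{j\in J}|w^j_0|\le1,\qquad \sum_{j\in J}|w^j_t|\le\lambda_t\ \ \forall t\in T,\qquad \sum_{t\in T}w^j_ta_t-w^j_0c=r\,q_j(\lambda)\,e_j\ \ \forall j\in J. \tag{4}$$

We put $\beta=0$ if $D$ is inconsistent.

**Theorem 1** (The distance to dual inconsistency) *For any index set $T$ and any tolerances,*

$$\tfrac12\,\beta\le\rho(\Delta_i)\le k\,\beta .$$

*Proof* Since $\lambda$ has finite support, the solutions of (4) are the certificates (1) of the pairs $(M_S,N_S)$, extended by zero. Hence $\beta=\sup_S\beta(M_S,N_S)$. Now apply Proposition 1 and Lemma 2. $\square$

The following example shows that neither constant can be improved.

*Example 1* (i) Let $n=|T|=1$, $a=c=E=1$ and $h=0$. Then $\rho(\Delta_i)=1$. The values $\lambda=1$, $w^1_1=1$, $w^1_0=-1$ satisfy (4) with $r=2$. Thus $\rho(\Delta_i)=\beta/2$.

(ii) Let $n=k$, $c=0$, $h=\mathbf 1$ and $T=\{-1,1\}^k\times\{1,\dots,k\}$. The row $(s,j)$ is $s'$, with tolerances $e_j'$. For $r>0$, the system $(S_r)$ is consistent exactly when some $x\ne0$ satisfies $\|x\|_1\le r|x_j|$ for all $j$. Hence $\rho(\Delta_i)=k$. On the other hand, (4) gives $rq_j(\lambda)\le\sum_{t\in T}|w^j_t|$. Summing over $j$ yields $r(k+\sum_t\lambda_t)\le\sum_t\lambda_t$, so $\beta\le1$. Thus $\rho(\Delta_i)=k\beta$.

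*Remark 1* Take as constraint vectors the rows of a nonsingular matrix $A$ and their negatives, each with the corresponding row of a tolerance matrix $E$. Let $c=0$ and $h=\mathbf 1$. Then $\rho(\Delta_i)$ is the componentwise distance from $A$ to singularity. Moreover, (4) is consistent exactly when $r|A^{-1}|'(E'\mu+\mathbf 1)\le\mu$ for some $\mu\ge0$, so $1/\beta$ is the spectral radius of $|A^{-1}|E$. This is the case treated in [20] and [21].

### 3.2 The other three distances in LP

Let $T$ be finite. We recall three classical equivalences, due respectively to Rohn and Kreslová [19], to Oettli and Prager, and to Gerlach; see [8, Chapter 2]:

$$B(r)\subset\Pi_c\iff\exists x:\ Ax-b\ge r(E|x|+f), \tag{5}$$

$$B(r)\cap\Delta_c\ne\emptyset\iff\exists\lambda\ge0:\ |A'\lambda-c|\le r(E'\lambda+h), \tag{6}$$

$$B(r)\cap\Pi_c\ne\emptyset\iff\exists x:\ Ax-b+r(E|x|+f)\ge0 . \tag{7}$$

For fixed $r$, the systems in (5) and (6) can be written as linear systems of polynomial size. The one in (7) is not convex, but Proposition 1 applies to it.

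**Corollary 1** (The distance to primal consistency) *Let $T$ be finite, and let $\beta^P:=\beta(M,N)$ for*

$$M=\begin{bmatrix}0&1\\A&-b\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\E&f\end{bmatrix},$$

*where the top row has index $0$ and $J$ is replaced by $J\cup\{n+1\}$. Then $\frac12\beta^P\le\rho(\Pi_c)\le(k+1)\beta^P$.*

*Proof* The system $(S_r)$ is the homogenization of the system in (7), so $\rho(\Pi_c)=\sigma(M,N)$. $\square$

## 4 Stability of the zero gap under entrywise perturbations

**Theorem 2** (The radius of 0-stability) *Suppose that $T$ is finite, or that $h_j>0$ for all $j$. Then $R_0=\min\{\rho(\Pi_i),\rho(\Delta_i)\}$, and hence*

$$\min\{\rho(\Pi_i),\ \beta/2\}\le R_0\le\min\{\rho(\Pi_i),\ k\beta\}.$$

*Proof* Since $g=+\infty$ on $\Pi_i\cup\Delta_i$, the radius $R_0$ does not exceed the first minimum. Let $r$ be smaller than this minimum, and take $(\tilde a,\tilde b,\tilde c)\in B(r)$. Both of its problems are consistent. If $T$ is finite, the gap is zero by LP duality.

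If all $h_j>0$, then every vector close to $\tilde c$ lies in the convex cone generated by the $\tilde a_t$, because $r<\rho(\Delta_i)$. So $\tilde c$ is interior to that cone. Together with primal consistency, this implies a zero gap by the first duality theorem of semi-infinite programming (see [10, Section 2]). The estimates follow from Theorem 1. $\square$

For infinite $T$ some additional hypothesis is necessary, by [10, Example 2]. We do not estimate $\rho(\Pi_i)$ in that case.

The factor $2k$ is irrelevant when we only ask whether a radius is positive. This leads to an exact characterization, in terms of the following conditions:

**(C1\*)** There is a primal feasible $x$ such that $a_t'x>b_t$ for every $t$ with $f_t+\sum_jE_{tj}|x_j|>0$.

**(C2\*)** There is a dual feasible $\lambda$ such that $e_j\in\operatorname{span}\{a_t:\lambda_t>0\}$ for every $j$ with $h_j+\sum_t\lambda_tE_{tj}>0$.

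These are Slater conditions restricted to the uncertainty that affects the chosen point. In LP they reduce to the conditions (C1) and (C2) of [10] when $f>0$ and $h>0$, respectively.

**Theorem 3** (Characterization of 0-stability for arbitrary tolerances)

*(i) For any $T$, $\rho(\Delta_i)>0$ if and only if (C2\*) holds.*

*(ii) For finite $T$, $g$ is 0-stable at $\theta$ if and only if (C1\*) and (C2\*) hold.*

*Proof* (i) By Theorem 1, $\rho(\Delta_i)>0$ if and only if (4) is consistent for some $r>0$. In that case $w^j_t=0$ whenever $\lambda_t=0$, and $c\in\operatorname{span}\{a_t:\lambda_t>0\}$. So the last equation in (4) gives (C2\*).

Conversely, under (C2\*) we can write $q_j(\lambda)e_j=\sum_tv^j_ta_t$, with each $v^j$ supported on the finite set $\{t:\lambda_t>0\}$. Then $w^j_t:=rv^j_t$ and $w^j_0:=0$ satisfy (4) for small $r>0$.

(ii) As $T$ is finite, (C1\*) says that the system in (5) is consistent for some $r>0$, that is, $\rho(\Pi_i)>0$. Now use (i) and Theorem 2. $\square$

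*Example 2* In the resource allocation model of [10, Example 5], the dual constraints are $W'y+z=c$, $y\ge0$, $z\ge0$, with nominal data $W\ge0$ and $c\ge0$. The coefficients of the slack vector $z$ are exact. If $c_j>0$ whenever $h_j>0$, then $(y,z)=(0,c)$ satisfies (C2\*), whatever the tolerances of $W$. If instead $c_j=0<h_j$ for some $j$, any decrease of $c_j$ destroys consistency. Thus dual consistency is stable exactly when no uncertain resource has level zero. Condition (C2) would require all resources to be positive.

## 5 Computing the radii in linear programming

From now on $|T|=m<\infty$, and the data and tolerances are rational. An algorithm *approximates* a radius $R$ *within a factor* $\varphi$ if it returns $\hat R\in[0,+\infty]$ with $\hat R\le R\le\varphi\hat R$.

### 5.1 The radius of 0-stability

**Theorem 4** (Approximation) *Fix $\varepsilon>0$. In polynomial time one can approximate*

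*(i) $\rho(\Pi_i)$ and $\rho(\Delta_c)$ within $1+\varepsilon$;*

*(ii) $R_0$ and $\rho(\Delta_i)$ within $(2+\varepsilon)k$, and $\rho(\Pi_c)$ within $(2+\varepsilon)(k+1)$.*

*In particular, one can decide in polynomial time whether each of these radii is zero.*

*Proof* Each of $\rho(\Pi_i)$, $\rho(\Delta_c)$, $\beta$ and $\beta^P$ is the threshold $r^*$ of a linear system whose coefficients are affine in $r$ and whose consistency is monotone in $r$. These systems are (5), (6), (4) and (1).

By Farkas' lemma, Carathéodory's theorem and Cramer's rule, the consistency of a linear system depends only on the signs of the minors of its augmented matrix. After clearing denominators, these minors are integer polynomials in $r$ with polynomially bounded degree and bit size. By Cauchy's root bound, their positive roots lie in $(2^{-L},2^L)$ for an explicit $L$ polynomial in the input size.

Testing consistency at $r=2^{-L}$ and at $r=2^L$ therefore detects the cases $r^*=0$ and $r^*=+\infty$. Otherwise, bisection approximates $r^*$ within $1+\varepsilon/2$ using polynomially many linear programs. Theorems 1 and 2 and Corollary 1 complete the proof. $\square$

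*Remark 2* Uncertain equations can also be handled. Splitting an equation into two independently perturbed inequalities does not change $\rho(\Delta_i)$, but it may change $\rho(\Pi_i)$. However, the existence of a Farkas certificate of primal inconsistency for some triplet in $B(r)$ is itself a system $(S_r)$ in the $m$ multipliers. So Proposition 1 approximates $R_0$ within $(2+\varepsilon)\max\{m,n\}$ for programs containing both equations and inequalities.

The dependence on $k$ cannot be reduced much by any efficient method. Recall that the exponential time hypothesis [12] asserts the existence of $\delta_0>0$ such that 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta_0\nu})$.

**Theorem 5** (Limits of approximation) *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $R_0$, $\rho(\Delta_i)$ or $\rho(\Pi_c)$ within $(m+n)^{1-\varepsilon}$, and hence within $k^{1-\varepsilon}$. Under the exponential time hypothesis, no polynomial-time algorithm achieves a factor $o(k/\log k)$. Both statements hold even if $b$ and $c$ are exact and $E$ is a 0-1 matrix with at most one nonzero entry in each row and column.*

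*Proof* Take a 3-SAT formula with $\nu$ variables, and a positive integer $K$. The unknowns are $x_0$, $y_i$ and $x_{il}$, for $1\le i\le\nu$ and integers $|l|\le K$. We minimize $-x_0$ subject to

$$\begin{aligned}
&\pm y_{i_1}\pm y_{i_2}\pm y_{i_3}+x_0\ge0 &&\text{for each clause, with the signs of its literals},\\
&x_{il}=y_i-\tfrac{l}{3K}\,x_0 &&\text{for all } i,l,\\
&-x_0+0\cdot x_{il}\ge0 &&\text{for all } i,l .
\end{aligned}$$

The equations are written as pairs of inequalities. Only the displayed zero coefficients are uncertain, with tolerance $1$. So $k=\nu(2K+1)$ and $m+n=O(\nu K+\nu^3)$.

Since $b=0$ is exact, the primal problem is always consistent, and $R_0=\rho(\Delta_i)$. By Lemma 2, this number is the infimum of those $r$ for which the first two groups of constraints have a solution with $x_0=1$ and $r|x_{il}|\ge1$ for all $i,l$. By (7), it also equals $\rho(\Pi_c)$ for the system obtained by substituting $x_0=1$.

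If the formula is satisfiable, take $y\in\{-1,1\}^\nu$ according to a satisfying assignment. Then all $|x_{il}|\ge2/3$, so $R_0\le3/2$.

If it is not, every solution with $x_0=1$ has $|y_i|\le1/3$ for some $i$. Indeed, otherwise a clause falsified by the signs of $y$ would have a sum of literals smaller than $-1$. For this $i$, some $l$ gives $|x_{il}|\le1/(6K)$. Hence $R_0\ge6K$.

Thus any factor smaller than $4K$ decides satisfiability. For the first statement choose $K=\nu^q$, where $q\ge2$ is a fixed integer with $(q+1)(1-\varepsilon)<q$. For the second choose $K=\lceil2^{\delta\nu}\rceil$ with any fixed $\delta>0$. Then $k/\log k=O(K/\delta)$, so a factor $o(k/\log k)$ is eventually smaller than $4K$. This decides 3-SAT in time $2^{O(\delta\nu)}$, where the constant in the exponent is independent of $\delta$. $\square$

### 5.2 The radius of $\infty$-stability

We now show that no analogue of Theorem 4 should be expected for $R_\infty$. The first step is a device for imposing separate conditions on the primal and dual solutions.

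**Lemma 3** *Let $Q$ be a symmetric matrix, and let $G$ and $H$ be matrices such that $Hy>0$ implies $y>0$. The problem*

$$\inf_{x,\zeta}\{-\mathbf 1'\zeta:\ Qx-H'\zeta\ge0,\ \ Gx\ge\mathbf 1,\ \ \zeta\ge0\} \tag{8}$$

*is consistent if $Qx=0$ and $Gx>0$ for some $x$. Its dual is consistent if $Qy=0$ and $Hy>0$ for some $y$. If both problems are consistent, then such $x$ and $y$ exist.*

*Proof* After eliminating the multipliers of $\zeta\ge0$, the dual constraints are

$$Qy+G'\mu=0,\qquad Hy\ge\mathbf 1,\qquad y\geq 0,\qquad\mu\ge0 .$$

The first two assertions follow by scaling, with $\zeta=0$ and $\mu=0$. If $(x,\zeta)$ and $(y,\mu)$ are feasible, then

$$0\le y'(Qx-H'\zeta)=-\mu'Gx-\zeta'Hy\le-\mathbf 1'\mu-\mathbf 1'\zeta .$$

So $\mu=0$ and $\zeta=0$. It follows that $Qy=0$, $Qx\ge0$ and $y'Qx=0$. Since $y>0$, we get $Qx=0$. $\square$

**Theorem 6** (Complexity of $\infty$-stability) *Deciding whether $R_\infty=0$ is $\exists\mathbb R$-complete. It remains so if $b$ and $c$ are exact, $E$ is a 0-1 matrix with at most one nonzero entry in each row and column, and $\rho(\Pi_c)=\rho(\Delta_c)=0$. Consequently, unless $\mathrm P=\exists\mathbb R$, no polynomial-time algorithm approximates $R_\infty$ within any finite factor.*

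*Proof* *Membership.* The set of $r\geq0$ with $B(r)\cap\Theta_{cc}\ne\emptyset$ is defined by an existential formula of polynomial length. By quantifier elimination [4, Theorem 14.16], it is described by sign conditions on integer polynomials in $r$ whose degrees and bit sizes are at most singly exponential in that length. So a positive $R_\infty$ exceeds $r_*:=2^{-2^L}$, for an explicit $L$ polynomial in the input size. Thus $R_\infty=0$ if and only if $B(r_*)\cap\Theta_{cc}\ne\emptyset$. This is an existential sentence of polynomial length, because $r_*$ is obtained from $1/2$ by $L$ squarings.

*The source problem.* By [1, Theorem 7], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ has a solution in $[1/2,2]^\nu$. Put $X_i:=1+z_i$. Then $z_iz_j=1$ is equivalent to $1/X_i+1/X_j=1$. The system therefore takes the form

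$$CX\ge q,\qquad \frac1{X_i}+\frac1{X_j}=1\quad\forall(i,j)\in\mathcal I, \tag{9}$$

where $CX\ge q$ includes the bounds $3/2\le X_i\le3$.

We may assume that $CX\ge q$ is consistent. This can be tested in polynomial time, and if it fails we use instead the unsolvable instance $z_1+z_1=z_2$, $z_1z_1=1$, $z_2z_2=1$, whose linear part is consistent.

*The construction.* Let $Q$ be block diagonal, with blocks

$$\begin{bmatrix}u_i&-1\\-1&v_i\end{bmatrix},\qquad i\in\{0,1,\dots,\nu,*\}.$$

The entries $u_i$ and $v_i$ have nominal value $1$ and tolerance $1$. All other data in (8) are exact. Write the blocks of $x$ and $y$ as $(\xi_i,\eta_i)$ and $(\alpha_i,\omega_i)$, and introduce the linear forms

$$\dot\xi_i:=\eta_i-\xi_i,\qquad \dot\alpha_i:=\omega_i-\alpha_i .$$

Let $Gx>0$ be the system

$$\xi_0>0,\quad 0<\xi_*<\dot\xi_0,\quad |\dot\xi_i-\dot\xi_0|<\dot\xi_*\ \ (1\le i\le\nu),\quad |\xi_i+\xi_j-\xi_0|<\dot\xi_0\ \ ((i,j)\in\mathcal I),$$

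and let $Hy>0$ be the system

$$y>0,\quad \alpha_*<\dot\alpha_0,\quad |\alpha_i-\alpha_0|<\dot\alpha_0\ \ (1\le i\le\nu),\quad C(\dot\alpha_1,\dots,\dot\alpha_\nu)'-\dot\alpha_0q+\dot\alpha_*\mathbf 1>0 .$$

We claim that $R_\infty=0$ for (8) if and only if (9) is solvable.

*From solutions to perturbations.* Given $X\in[3/2,3]^\nu$ and $\delta>0$, put

$$u_0=u_*=1+\delta,\qquad \xi_0=\alpha_0=1,\qquad \xi_*=\alpha_*=\delta/2,$$

$$u_i=1+\delta X_i,\qquad \xi_i=1/X_i,\qquad \alpha_i=1\qquad(1\le i\le\nu).$$

In every block put $v_i=1/u_i$, $\eta_i=u_i\xi_i$ and $\omega_i=u_i\alpha_i$. The perturbed triplet lies in $B(3\delta)$, and $Qx=Qy=0$. Moreover,

$$\dot\xi_0=\dot\alpha_0=\delta,\qquad \dot\xi_*=\dot\alpha_*=\delta^2/2,\qquad \dot\xi_i=\delta,\qquad \dot\alpha_i=\delta X_i\qquad(1\le i\le\nu).$$

Hence $Gx>0$ if $X$ satisfies the equations in (9), and $Hy>0$ if $CX\ge q$. By Lemma 3, a solution of (9) gives $R_\infty=0$. In all cases, the choice $X=(2,\dots,2)$ gives $\rho(\Pi_c)=0$, and a solution of $CX\ge q$ gives $\rho(\Delta_c)=0$.

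*From perturbations to solutions.* Suppose that $R_\infty=0$. Along a sequence $r\to0$, Lemma 3 provides $Q,x,y$ with $|u_i-1|\le r$, $Qx=Qy=0$, $Gx>0$ and $Hy>0$. The first row of each block gives

$$\dot\xi_i=(u_i-1)\xi_i,\qquad \dot\alpha_i=(u_i-1)\alpha_i. \tag{10}$$

Normalize $\xi_0=\alpha_0=1$, and put $\delta:=u_0-1=\dot\xi_0=\dot\alpha_0$. Then $0<\delta\le r$ and $0<\xi_*,\alpha_*<\delta$. By (10), $|\dot\xi_*|\le r\delta$ and $|\dot\alpha_*|\le r\delta$.

Set $X_i:=\dot\alpha_i/\delta$ for $1\le i\le\nu$. The last group of inequalities in $Hy>0$ gives $CX\ge q-r\mathbf 1$. So $X$ is bounded, and along a subsequence it converges to some $\bar X$ with $C\bar X\ge q$. In particular $\bar X_i\ge3/2$.

We also have $|\alpha_i-1|<\delta$ and $|\dot\xi_i/\delta-1|<r$. By (10),

$$\xi_iX_i=\alpha_i\,\dot\xi_i/\delta\to1,$$

so $\xi_i\to1/\bar X_i$. Finally, passing to the limit in $|\xi_i+\xi_j-1|<\delta$ shows that $\bar X$ solves (9). This proves the claim.

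The last assertion of the theorem holds because an approximation within a finite factor decides whether $R_\infty=0$. $\square$
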